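\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{geometry}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\newtheorem{ex}[cond]{Example}
\theoremstyle{plain}
\newtheorem{theo}[cond]{Theorem}
\newtheorem{lem}[cond]{Lemma}
\newtheorem{cor}[cond]{Corollary}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\DoA}{\mathcal{D}}
\newcommand{\hell}{\mathscr{H}}
\newcommand{\kulb}{\mathscr{K}}
\newcommand{\variational}{\mathscr{V}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fp}{\mathfrak{p}}

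\title{Strong Convergence of Peaks Over a Threshold for Tame Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximations of Extreme Value Theory rest on regularity conditions for the tail, which are usually assumed or checked one model at a time. We consider $X=\varphi(Z)$, where $Z$ is a finite-dimensional random vector and both $\varphi$ and the density of $Z$ are tame. Tame functions include those built from finitely many arithmetic operations, exponentials, logarithms and comparisons. We prove that $X$ is in a max-domain of attraction if and only if its positive part, or its reciprocal distance from a finite end-point, has a finite moment of some positive order. In that case the von Mises conditions hold, and the rescaled excesses converge to the generalised Pareto law in variational and Hellinger distances and in Kullback-Leibler divergence. The proof rests on showing that parametric integrals of non-negative tame functions admit tame approximations with uniformly small relative error. For a narrower class, which contains the semialgebraic functions of Gaussian, Student and gamma vectors with no atom at the end-point, we also classify the rate function. There the second-order von Mises condition holds unless the tail is generalised Pareto up to an error smaller than every power.
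\end{abstract}

\section{Introduction}

Extreme value theory (EVT) makes it possible to extrapolate beyond the range of the data, at the price of an assumption on the tail of their distribution. In reliability, insurance and finance, the quantity of interest is often the output $X=\varphi(Z)$ of a deterministic map applied to a random vector $Z$. The map and the density of $Z$ are then given by formulas, but the distribution $F$ of $X$ is a multiple integral about which little is known.

The peaks over threshold (POT) approach models the excesses of $X$ over a high threshold by a generalised Pareto (GP) distribution. By \citet{balkema74} and \citet{pickands75}, the rescaled excesses converge weakly to a GP law exactly when $F$ is in a max-domain of attraction. Under the von Mises conditions they also converge in variational distance. Under a second-order condition, \citet{raoult03} found the rate of uniform convergence, and \citet{padoan23} studied the rates in variational and Hellinger distances and, for non-zero tail index and negative second-order parameter, in Kullback-Leibler divergence. Such strong approximations allow statistical arguments to be carried over from the limit model to the actual excesses \citep[e.g.,][]{dombry23,bobbia26}. Their hypotheses, however, do not follow from finite moments or from smoothness. For functions of random vectors, the tail has been analysed one class at a time. Examples are sums of lognormal variables \citep{asmussen08}, homogeneous functions of Gaussian vectors under non-degeneracy assumptions \citep{hashorva15}, and analytic functions on compact sets \citep[][Ch.~4]{watanabe09}.

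This article shows that, for a very large class of models, these hypotheses need not be verified. Suppose that $Z$ is finite-dimensional and that its density and $\varphi$ are \emph{tame}, in the sense of Section \ref{sec:background}. This covers explicit formulas in $\exp$ and $\log$, as well as the solutions of equations and optimisation problems written with them. We prove that the domain of attraction condition, the von Mises conditions and Kullback-Leibler convergence of the excesses are then all equivalent to one weak moment condition. No independence, homogeneity, convexity or non-degeneracy is needed. A vector of such outputs, each satisfying the moment condition, is in a multivariate domain of attraction. The obstacle is that integrals of tame functions need not be tame. We overcome it by proving that, for non-negative integrands, they can be approximated by tame functions with arbitrarily small relative error, uniformly in the parameters.

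We then consider subanalytic maps $\varphi$ and a narrower class of densities, which includes the Gaussian, Student and gamma ones. If $X$ has no atom at its end-point, we show that its tail is of one of four types and describe the rate function for each. The second-order condition of \citet{padoan23} holds unless the tail is GP up to an error smaller than every power. We make no second-order claim for general tame models.

Section \ref{sec:background} recalls the notions that we need from EVT and from tame geometry. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{Background}\label{sec:background}

Let $X$ have distribution function $F$, survival function $\Fb=1-F$ and upper end-point $x^*$. We write $F\in\DoA(G_\gamma)$ if $F$ is in the max-domain of attraction of the generalised extreme value distribution with tail index $\gamma\in\Real$ \citep[][Ch.~1]{dehaan06}. The corresponding GP density is $h_\gamma(x)=(1+\gamma x)^{-1/\gamma-1}$, for $x>0$ and $1+\gamma x>0$, with $h_0(x)=e^{-x}$. To treat finite and infinite end-points together, set
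$$
\tau(x)=\begin{cases} x, & x^*=\infty,\\ 1/(x^*-x), & x^*<\infty,\end{cases}\qquad \tau(x^*)=\infty .
$$
When $F$ has a positive density $f$ near $x^*$, let $s=\Fb/f$. The von Mises conditions, which imply $F\in\DoA(G_\gamma)$ \citep[][Ch.~1]{resnick07}, require that as $x\uparrow x^*$
\begin{equation}\label{eq:vm}
\begin{aligned}
&s(x)/x\to\gamma\ \text{ and }\ x^*=\infty, &&\gamma>0,\\
&s(x)/(x^*-x)\to-\gamma\ \text{ and }\ x^*<\infty, &&\gamma<0,\\
&\Exp(X-x\mid X>x)/s(x)\to1, &&\gamma=0.
\end{aligned}
\end{equation}
We rescale the excesses over $t$ by $\sigma(t)=s(t)$ if $\gamma\geq0$ and by $\sigma(t)=-\gamma(x^*-t)$ if $\gamma<0$. The second choice aligns the end-points without any recentring. The rescaled excesses have density
$$
l_t(x)=\sigma(t)f(t+\sigma(t)x)/\Fb(t),\qquad x>0 .
$$
The variational distance $\variational=\frac12\int|l_t-h_\gamma|$, the Hellinger distance $\hell=\{\int(\sqrt{l_t}-\sqrt{h_\gamma})^2\}^{1/2}$ and the Kullback-Leibler divergence $\kulb=\int l_t\log(l_t/h_\gamma)$ satisfy $\variational\leq\hell\leq\sqrt{\kulb}$. We therefore state our results for $\kulb$. With $U(v)=F^{\leftarrow}(1-1/v)$, the second-order condition of \citet{raoult03} and \citet{padoan23} reads as follows.

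\begin{cond}\label{cond:SO}
$F$ is twice differentiable near $x^*$, and the rate function
$$
A(v)=\frac{vU''(v)}{U'(v)}+1-\gamma=s'(U(v))-\gamma
$$
tends to zero, has constant sign near infinity, and is such that $|A|$ is regularly varying with an index $\rho\leq0$.
\end{cond}

We now turn to tame functions. A \emph{structure} is a collection of subsets of the spaces $\Real^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members, and the functions whose graphs are members, are called \emph{definable}. A structure is \emph{o-minimal} if its subsets of $\Real$ are finite unions of points and intervals. It is \emph{polynomially bounded} if every definable function of one variable is $O(x^N)$ at infinity, for some $N$. The structure $\Ran$ generated by the restrictions of analytic functions to compact boxes has both properties. We call its sets and functions \emph{subanalytic}.

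Throughout, $\cR$ is a fixed polynomially bounded o-minimal structure containing $\Ran$, and \emph{tame} means definable in the structure generated by $\cR$ and the exponential function. This larger structure is again o-minimal \citep{dmm94,ds00}. The reader may take $\cR=\Ran$. Taking the structure of multisummable series of \citet{ds00} makes the gamma function on $(0,\infty)$ and the normal distribution function tame as well. A function with values in $[0,\infty]$ is tame if its finite part and the set where it is infinite are tame.

We use freely the following consequences of o-minimality \citep{dries98}. Derivatives, suprema and one-sided limits of tame functions are tame. A tame function of one variable is piecewise $C^1$ and monotone, so it has one-sided limits in $[-\infty,\infty]$. The finite sets in a tame family have bounded cardinality, and a point can be chosen tamely from each set of a tame family of non-empty sets. Finally, $\Real^n$ can be partitioned into finitely many cells, compatible with given tame sets, on which given tame functions are $C^1$.

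\section{Strong results for POT in tame models}\label{sec:results}

Section \ref{sec:integrals} gives the approximation theorem for integrals. Section \ref{sec:strong} derives from it the strong convergence of the excesses, and Section \ref{sec:rates} deals with the speed of convergence.

\subsection{Integrals of tame functions}\label{sec:integrals}

\begin{theo}\label{theo:int}
Let $g:\Real^n\times\Real^d\to[0,\infty]$ be tame. For every $\varepsilon>0$ there is a tame function $G:\Real^n\to[0,\infty]$ such that
$$
e^{-\varepsilon}G(x)\leq\int_{\Real^d}g(x,z)\diff z\leq e^{\varepsilon}G(x)\qquad\text{for all }x\in\Real^n .
$$
\end{theo}

One cannot take $\varepsilon=0$, since $\int_0^xe^{z^2}\diff z$ is not tame when $\cR=\Ran$ \citep{dmm97}. Exact descriptions of parametric integrals are known for subanalytic integrands, and for their products with logarithms and powers \citep{clr00,cm11,ccrs24}. Approximations with a small \emph{additive} error were given by \citet{km97}, but they carry no information on rare events. Our proof adapts the asymptotic integration argument of \citet{rosenlicht83} from Hardy fields of finite rank to functions that depend on parameters.

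\begin{cor}\label{cor:germ}
Let $I(t)=\int g(t,z)\diff z$, where $t$ is real and $g$ is tame and non-negative. As $t$ tends from one side to a point of $[-\infty,\infty]$, the function $I$ is ultimately zero, ultimately infinite, or asymptotically equivalent to a positive tame function.
\end{cor}

\subsection{Strong convergence under a moment condition}\label{sec:strong}

\begin{cond}\label{cond:tame}
$X=\varphi(Z)$, where $\varphi:\Real^d\to\Real$ is tame and $Z$ has a tame Lebesgue density $p$ on $\Real^d$.
\end{cond}

\begin{theo}\label{theo:main}
Under Condition \ref{cond:tame}, the following statements are equivalent:
\begin{enumerate}
\item $\Exp\{\max(\tau(X),0)^\delta\}<\infty$ for some $\delta>0$;
\item $F\in\DoA(G_\gamma)$ for some $\gamma\in\Real$;
\item $F$ is absolutely continuous on $(t_0,\infty)$ for some $t_0<x^*$, and a version of its density satisfies the von Mises conditions \eqref{eq:vm} for some $\gamma\in\Real$;
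\item $F$ is absolutely continuous on $(t_0,\infty)$ for some $t_0<x^*$ and, for a version of its density and some $\gamma\in\Real$, $\kulb(l_t;h_\gamma)\to0$ as $t\uparrow x^*$.
\end{enumerate}
The index $\gamma$ is the same in (b), (c) and (d).
\end{theo}

The proof shows that (a) fails in only two situations: $X$ has an atom at $x^*$, or $\Fb(x)$ is a slowly varying function of $\tau(x)$. When (a) holds, (b) implies that $1/|\gamma|$ is the supremum of the admissible $\delta$. Thus moment bounds suffice to identify the limit and to establish strong convergence to it.

The usual assumptions on the dependence between extremes follow in the same way.

\begin{cor}\label{cor:multi}
Let $X_j=\varphi_j(Z)$, $j=1,\ldots,r$, satisfy Condition \ref{cond:tame} with the same $Z$, and have survival functions $\Fb_j$ and no atoms at their end-points. For $x\in(0,\infty)^r$ set
$$
J_\cup(x)=\Prob\{\Fb_j(X_j)<x_j\text{ for some }j\},\qquad
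J_\cap(x)=\Prob\{\Fb_j(X_j)<x_j\text{ for all }j\}.
$$
\begin{enumerate}
\item For every $x$, $J_\cup(tx)/t$ has a finite limit as $t\downarrow0$. If every $X_j$ satisfies the moment condition of Theorem \ref{theo:main}, then $(X_1,\ldots,X_r)$ is in a multivariate max-domain of attraction.
\item If $J_\cap(t,\ldots,t)\geq t^N$ for some $N$ and all small $t$, then $J_\cap(tx)/J_\cap(t,\ldots,t)$ has a limit in $(0,\infty)$ as $t\downarrow0$, which is a homogeneous function of $x$.
\end{enumerate}
\end{cor}

The limit in (a) is the stable tail dependence function, and (b) is the joint tail model of \citet{ledford97}.

\begin{ex}
Let $Z$ be Gaussian. Take for $X$ a linear combination of the correlated lognormal variables $e^{Z_i}$. Alternatively, take the output of a finite feed-forward network with ReLU, sigmoid or softmax units, whose inputs and weights are constants or components of $Z$. In both cases $X$ satisfies Condition \ref{cond:tame} and has all moments. Hence, whenever $x^*=\infty$, the rescaled excesses converge to the exponential law in Kullback-Leibler divergence.
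\end{ex}

\begin{ex}
Let $Z$ be standard exponential. The variable $\exp(\exp Z)$ satisfies Condition \ref{cond:tame} and has $\Fb(x)=1/\log x$, so the moment condition is not automatic. The variable $Z+\frac12\sin Z$ is an analytic function of $Z$ with all moments. It is in no domain of attraction, because
$$
\frac{U(ve^{\pi})-U(v)}{U(ve^{2\pi})-U(v)}=\frac{\pi-\sin(\log v)}{2\pi}
$$
does not converge. So analyticity cannot replace tameness.
\end{ex}

\subsection{Convergence rates}\label{sec:rates}

A function is \emph{power-constructible} if it is a finite sum of products of subanalytic functions, logarithms of positive subanalytic functions, and real powers of positive subanalytic functions. Such functions are tame.

\begin{cond}\label{cond:sub}
$X=\varphi(Z)$, where $\varphi$ is subanalytic. The density of $Z$ equals $c\,e^{-q}$ on an open subanalytic set $D\subset\Real^d$ and vanishes elsewhere, where $q\geq0$ is subanalytic and $c>0$ is power-constructible.
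\end{cond}

The normal, Student, gamma, Dirichlet, Wishart, Pareto and Laplace densities have this form, and so do their products. Admissible maps include rational functions, eigenvalues of symmetric matrices, condition numbers, finite optimal values of linear programmes, and ReLU networks.

\begin{theo}\label{theo:rate}
Assume Condition \ref{cond:sub} and $\Prob(X=x^*)=0$. Then $F$ is infinitely differentiable, with positive density, on a left neighbourhood of $x^*$, and statements (a)--(d) of Theorem \ref{theo:main} hold. Moreover, exactly one of the following cases occurs. Here $x\uparrow x^*$, $\tau=\tau(x)$, $v\to\infty$, the constants satisfy $C,\lambda>0$, $b\neq0$ and $j\in\mathbb{Z}$, and $\pm$ stands for $+$ if $x^*=\infty$ and for $-$ otherwise.
\begin{enumerate}[label=(\roman*)]
\item $\Fb(x)\sim C\tau^{-\lambda}$ and $\gamma=\pm1/\lambda$. Either $A(v)\sim b\,v^{\rho}(\log v)^j$ with $\rho<0$, or $A(v)=O(v^{-N})$ for every $N$.
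\item $\Fb(x)\sim C\tau^{-\lambda}(\log\tau)^m$ with an integer $m\geq1$, $\gamma=\pm1/\lambda$, and $A(v)\sim\gamma m/\log v$.
\item $-\log\Fb(x)\sim C\tau^{\kappa}$ with a rational $\kappa>0$, where $\kappa\neq1$ if $x^*=\infty$. Then $\gamma=0$ and $A(v)\sim(\pm1/\kappa-1)/\log v$.
\item $x^*=\infty$, $-\log\Fb(x)\sim Cx$ and $\gamma=0$. Either $A(v)\sim b(\log v)^{-\mu}(\log\log v)^j$ with $\mu>1$, or $A(v)=O((\log v)^{-N})$ for every $N$.
\end{enumerate}
\end{theo}

We call the second alternatives in (i) and (iv) \emph{flat}. In these cases, integrating $s'$ twice shows that $\Fb$ is proportional to a GP survival function up to a relative error $O(\tau^{-N})$ for every $N$. They include the GP laws themselves, for which $A\equiv0$.

\begin{cor}\label{cor:rate}
Under the assumptions of Theorem \ref{theo:rate}, let $v=1/\Fb(t)$. Except possibly in the flat cases, Condition \ref{cond:SO} holds and
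$$
\variational^2\leq\hell^2\leq\kulb(l_t;h_\gamma)=O(A(v)^2),\qquad t\uparrow x^*.
$$
In the flat cases of (i) and (iv), $\kulb(l_t;h_\gamma)$ is $O(v^{-N})$ and $O((\log v)^{-N})$, respectively, for every $N$.
\end{cor}

The Kullback-Leibler bound of \citet{padoan23} requires $\gamma\neq0$ and $\rho<0$, and so applies only to case (i). We obtain the bound for all four cases from Lemma \ref{lem:kl}.

\begin{ex}
Let $\varphi$ be any polynomial that is unbounded above, and let $Z$ be standard Gaussian. Then $x^*=\infty$ and $X$ has all moments, so case (iii) or (iv) occurs. The product of $d\neq2$ independent standard normal variables has $\kappa=2/d$, whence $A(v)\sim(d/2-1)/\log v$. The product of two falls under (iv). A Cauchy variable falls under (i), and the product of two independent Cauchy variables falls under (ii) with $m=1$.
\end{ex}

\section{Proofs}\label{sec:proofs}

\subsection{Additional notation}

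Points of $\Real^{n+1}$ are written $(x,y)$, and the \emph{fibres} of a set $S\subset\Real^{n+1}$ are the sets $\{y:(x,y)\in S\}$. A \emph{band} is a set $\{(x,y):x\in B',\ \alpha(x)<y<\beta(x)\}$, where $B'$ and $\alpha<\beta$ are tame and $\alpha,\beta$ may be infinite. Every cell is either a band or a graph.

In an ordered field containing $\Real$, we write $a\preceq b$ if $|a|\leq M|b|$ for some real $M$, and $a\prec b$ if $|a|<\delta|b|$ for every real $\delta>0$. We write $a\asymp b$ if $a\preceq b\preceq a$, and $a\sim b$ if $a-b\prec b$. If $a\asymp b\neq0$, then $a\sim\lambda b$ for some real $\lambda\neq0$.

A function of $u$ is \emph{flat} if it is $O(u^{-N})$ as $u\to\infty$, for every $N$. Let $\cE$ be the set of germs at infinity of smooth functions $h$ with two properties. Each derivative of $h$ is polynomially bounded, and there are exponents $\mu_i\downarrow-\infty$ and rational functions $R_i$, possibly zero, such that
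\begin{equation}\label{eq:expansion}
h(u)=\sum_{\mu_i\geq-N}u^{\mu_i}R_i(\log u)+O(u^{-N})\qquad\text{for every }N .
\end{equation}

\subsection{Auxiliary results}

The first two lemmas collect the published results on which we rely.

\begin{lem}\label{lem:model}
\leavevmode
\begin{enumerate}
\item \citep{dmm94,ds00} The domain of a tame function splits into finitely many tame sets, on each of which the function is given by a term. A term is a finite composition of functions definable in $\cR$, $\exp$ and $\log$, where $\log t=0$ for $t\leq0$.
\item \citep[valuation inequality;][]{dries97} Let $C\subset K$ be elementary extensions of $\cR$, where $K$ is the definable closure of $C$ and $r$ further elements. For any positive $b_0,\ldots,b_r\in K$ there are $c\in C$ and real numbers $\lambda_0,\ldots,\lambda_r$, not all zero, such that the powers $t\mapsto t^{\lambda_i}$ are definable in $\cR$ and $\prod_ib_i^{\lambda_i}\asymp c$.
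\end{enumerate}
\end{lem}

\begin{lem}\label{lem:prep}
\leavevmode
\begin{enumerate}
\item \citep{cm11,ccrs24} If $g(x,z)$ is power-constructible and is integrable in $z$ for every $x$, then $\int g(x,z)\diff z$ is power-constructible.
\item \citep[preparation theorem;][]{lr97,cm11} The domain of a power-constructible function $W(x,y)$ of two real variables splits into finitely many subanalytic cells with the following property. For each open cell there is a subanalytic function $\theta(x)$ such that $\zeta=|y-\theta(x)|$ does not vanish on the cell, and $W$ is there a finite sum of terms
\begin{equation}\label{eq:term}
k(x)\,\zeta^{\lambda}(\log\zeta)^m\,V(\psi),\qquad
\psi=\bigl(b_1(x),\ldots,b_n(x),\,b_+(x)\zeta^{1/\nu},\,b_-(x)\zeta^{-1/\nu}\bigr).
\end{equation}
Here $k$ is power-constructible, $\lambda\in\Real$, $m\geq0$ and $\nu\geq1$ are integers, the functions $b_i,b_+,b_-$ are subanalytic, $\psi$ is bounded on the cell, and $V$ is analytic on a neighbourhood of the closure of the range of $\psi$.
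\end{enumerate}
\end{lem}

Part (b) is usually stated for finitely many subanalytic functions, each of which takes the form $k(x)\zeta^\lambda V(\psi)$ with $k$ subanalytic and $V$ non-vanishing. Taking logarithms and powers gives \eqref{eq:term}.

For large $u$, a subanalytic function of $u$ is a convergent Laurent series in $u^{-1/\nu}$, for some $\nu$, with finitely many positive powers of $u$. Consequently, a power-constructible function of $u$ belongs to $\cE$, with polynomial $R_i$, and it is not flat unless it is ultimately zero.

\begin{lem}\label{lem:kl}
For every $\gamma\in\Real$ there are $\delta_\gamma,C_\gamma>0$ with the following property. Let $F$ be absolutely continuous on $[t,\infty)$, with positive density on $[t,x^*)$. Suppose that a positive $C^1$ function $s_0$ satisfies
$$
|\log(s/s_0)|\leq\delta,\qquad|s_0'-\gamma|\leq\delta\qquad\text{on }[t,x^*),
$$
where $\delta\leq\delta_\gamma$. Then $\kulb(l_t;h_\gamma)\leq C_\gamma\delta^2$. If $\gamma=0$, then also $|\Exp(X-t\mid X>t)/s(t)-1|\leq C_0\delta$.
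\end{lem}

\begin{proof}
We work conditionally on $X>t$. The variable $E=\int_t^X\diff u/s(u)$ is standard exponential, and $\int_t^{x^*}\diff u/s(u)=\infty$. Let $s_\gamma(u)=\sigma(t)+\gamma(u-t)$ and $w=s/s_\gamma$. We claim that, for a constant $C$ depending on $\gamma$,
\begin{equation}\label{eq:logw}
|\log w(X)|\leq C\delta(1+E).
\end{equation}
If $\gamma>0$, this follows from $|s_0(u)-s_0(t)-\gamma(u-t)|\leq\delta(u-t)$. If $\gamma<0$, then $s_0'\leq\gamma/2$ forces $x^*<\infty$, and the divergence of $\int\diff u/s$ forces $s_0(x^*-)=0$. Thus $|s_0(u)+\gamma(x^*-u)|\leq\delta(x^*-u)$, while $s_\gamma(u)=-\gamma(x^*-u)$. If $\gamma=0$, then $|\log\{s_0(X)/s_0(t)\}|\leq\delta\int_t^X\diff u/s_0(u)\leq\delta e^{\delta}E$. This proves the claim.

The function $1/s_\gamma$ is the hazard rate of the approximating GP law. So the log-likelihood ratio at $X$ is
$$
-\log w(X)-E+\int_t^X\frac{\diff u}{s_\gamma(u)} .
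$$
By Tonelli's theorem the last term has mean $\Exp w(X)$. This gives the familiar hazard representation $\kulb(l_t;h_\gamma)=\Exp\{w(X)-1-\log w(X)\}$. The first assertion now follows from \eqref{eq:logw} and $w-1-\log w\leq(\log w)^2e^{|\log w|}$. For $\gamma=0$ we have $\Exp(X-t)/s(t)=\Exp w(X)$, which gives the second.
\end{proof}

The next two lemmas are needed only for Theorem \ref{theo:rate}.

\begin{lem}\label{lem:ring}
The set $\cE$ is a ring closed under differentiation, and \eqref{eq:expansion} can be differentiated term by term. Every $h\in\cE$ is either flat or satisfies $h(u)\sim bu^{\mu}(\log u)^j$ with $b\neq0$ and $j\in\mathbb{Z}$. In the latter case $1/h\in\cE$.
\end{lem}

\begin{proof}
Let $r=O(u^{-N})$ be the remainder in \eqref{eq:expansion}. Then $r''=O(u^M)$, with $M\geq0$ independent of $N$. Taylor's formula on an interval of length $u^{-(N+M)/2}$ gives $r'=O(u^{(M-N)/2})$. As $N$ is arbitrary, the expansion can be differentiated. The other assertions follow by multiplying expansions, by considering the first non-zero term, and by factoring it out and using the geometric series.
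\end{proof}

\begin{lem}\label{lem:laplace}
Let $W\geq0$ be power-constructible on $(1,\infty)\times(0,\infty)$, and suppose that $G(u)=\int_0^\infty e^{-w}W(u,w)\diff w$ is finite for all $u$. Then $G\in\cE$, and the functions $R_i$ in its expansion are polynomials.
\end{lem}

Expansions of related Gaussian integrals over subanalytic sets were studied by \citet{kr17}.

\begin{proof}
\emph{Smoothness.} Apply Lemma \ref{lem:prep}(b) with $(x,y)=(u,w)$. For large $u$, the integral $G(u)$ is a finite sum of integrals over the fibres of open cells. On each fibre we use $\zeta$ as the variable of integration, so that $w=\theta(u)\pm\zeta$ and $\zeta_0(u)<\zeta<\zeta_1(u)$. Ultimately, $\zeta_0$ is either identically zero or at least $u^{-M}$ for some $M$, and $\zeta_1$ is either identically infinite or finite.

If $\zeta_0\equiv0$, then $b_-\equiv0$, because $\psi$ is bounded. Expand each $V$ to a high order in the argument $b_+\zeta^{1/\nu}$, with the remainder in integral form. This writes $W$ as a finite sum of distinct monomials $k(u)\zeta^\lambda(\log\zeta)^m$, plus terms \eqref{eq:term} with $\lambda>0$. Since $W$ is integrable at $\zeta=0$ for every $u$, the monomials with $\lambda\leq-1$ have zero coefficients. We may thus assume that $\lambda>-1$ in every term.

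Differentiation in $u$, at fixed $\zeta$, turns $e^{-w}$ times a term \eqref{eq:term} into $e^{-w}$ times a finite sum of such terms with the same $\lambda$ and $m$. Indeed, a non-zero argument $b_\pm\zeta^{\pm1/\nu}$ is just multiplied by $b_\pm'/b_\pm$. Leibniz's rule therefore applies repeatedly. Each derivative of $G$ is a finite sum of integrals of the same kind and of boundary terms $e^{-w(u)}k(u)$, with $w(u)\geq0$ subanalytic and $k$ power-constructible. All these are polynomially bounded: for $\zeta\leq1$ use $\lambda>-1$ or $\zeta\geq u^{-M}$, and for $\zeta>1$ use $\zeta\leq w+|\theta(u)|$. The same estimate shows that
\begin{equation}\label{eq:half}
\int_0^\infty e^{-w/2}W(u,w)\diff w\quad\text{is polynomially bounded.}
\end{equation}

\emph{Expansion.} Now apply Lemma \ref{lem:prep}(b) with $(x,y)=(w,u)$. There are $w_0,K>1$ such that the region $\{w\geq w_0,\ u>w^K\}$ lies in a single open cell, and $u>2|\theta(w)|+2$ on it. We take $w_0$ so large that all the functions of $w$ in \eqref{eq:term} are continuous on $[w_0,\infty)$. The fibres of the cell are unbounded, so $b_+\equiv0$. Expand in $b_-(w)\zeta^{-1/\nu}$ and then in $\theta(w)/u$. For every $N$ we obtain, uniformly on the region,
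$$
W(u,w)=\sum_{\mu\geq-N}\sum_m k_{\mu,m}(w)\,u^{\mu}(\log u)^m+O(w^{M}u^{-N}).
$$
The sums are finite, $M$ depends on $N$, and the $k_{\mu,m}$ are continuous, polynomially bounded and independent of $N$. Multiply by $e^{-w}$ and integrate over $w_0<w<u^{1/K}$. Extending the range of integration to infinity changes the integral of each $k_{\mu,m}$ by a flat function. By \eqref{eq:half}, the same is true of the integral of $W$. Hence $\int_{w_0}^\infty e^{-w}W\diff w$ has an expansion \eqref{eq:expansion} with polynomial coefficients. So does $\int_0^{w_0}e^{-w}W\diff w$, which is power-constructible by Lemma \ref{lem:prep}(a), because $e^{-w}$ is subanalytic on $[0,w_0]$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:int}}

\emph{Step 1: reduction to a covering problem.} By Tonelli's theorem and induction on $d$, it is enough to treat $d=1$. The set of $x$ for which $g(x,\cdot)$ is infinite on an interval is tame, and we put $G=\infty$ there. For any other $x$, the function $g(x,\cdot)$ is infinite at finitely many points only. We may therefore assume that $g$ is finite.

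Write $\partial=\partial/\partial y$. Call a tame subset of $\Real^{n+1}$ \emph{simple} if its fibres are finite, or if $g$ vanishes on it, or if it is a band on which $g>0$ and some tame function $H$, of class $C^1$ in $y$, satisfies
$$
e^{-\varepsilon}\leq\partial H/g\leq e^{\varepsilon}.
$$
Suppose that finitely many simple sets cover $\Real^{n+1}$, and take a cell decomposition compatible with them. Graphs, and bands on which $g=0$, do not contribute to the integral. On each remaining band, $\int_{\alpha(x)}^{\beta(x)}g\diff y$ is within a factor $e^{\pm\varepsilon}$ of the tame function
$$
H(x,\beta(x)-)-H(x,\alpha(x)+)\in(0,\infty].
$$
The sum of these functions over the bands above $x$ is the required $G(x)$. It remains to show that such a finite cover exists.

\emph{Step 2: a differential field of germs.} Suppose that it does not. Then the complements of the simple sets have the finite intersection property, so the Boolean algebra of tame subsets of $\Real^{n+1}$ has an ultrafilter $\fp$ containing no simple set. In particular, $\fp$ contains no set with finite fibres. By cell decomposition, every member of $\fp$ therefore contains a band belonging to $\fp$. This band can be chosen so that any finitely many given tame functions have constant sign and are $C^1$ in $y$ on it.

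Identify two tame functions if they agree on a member of $\fp$. The resulting germs form an ordered field $\mathcal{H}$, on which $\partial$ is a well-defined derivation. Let $C\subset\mathcal{H}$ consist of the germs of tame functions of $x$ alone, so that $\partial C=0$. By tame choice, {\L}o\'s's theorem applies, and $C\subset\mathcal{H}$ are elementary extensions of $\cR$. The germ of $g$ is positive, because $\{g=0\}$ is simple. We shall find $H\in\mathcal{H}$ with
\begin{equation}\label{eq:goal}
\partial H\sim g .
\end{equation}
Then $\{e^{-\varepsilon}\leq\partial H/g\leq e^{\varepsilon}\}$ belongs to $\fp$ and contains a simple band belonging to $\fp$, which is a contradiction.

For $b\neq0$ let $b^\dagger=\partial b/b$. Call $b\neq0$ \emph{varying} if there is no $c\in C$ with $b\asymp c$. A non-zero germ that is not varying satisfies $b\sim c$ for some $c\in C$.

\emph{Step 3: a comparison of derivatives.} We claim that
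\begin{equation}\label{eq:mvt}
\partial a\prec b^\dagger\qquad\text{whenever $a\preceq1$ and $b$ is varying.}
\end{equation}
In particular, $b^\dagger\neq0$ for varying $b$. If \eqref{eq:mvt} fails, there are real numbers $M,\delta>0$ and a band $B\in\fp$ on which $a$ and $b$ are $C^1$ in $y$, $b\neq0$, $\partial a$ has constant sign, and
$$
|a|\leq M,\qquad \bigl|\partial\log|b|\bigr|\leq|\partial a|/\delta .
$$
The oscillation of $\log|b|$ on each fibre of $B$ is then at most $2M/\delta$. Choose tamely a point $\eta(x)$ in each fibre. Then $b\asymp b(x,\eta(x))\in C$, so $b$ is not varying. This proves \eqref{eq:mvt}.

\emph{Step 4: finitely many orders of growth.} By Lemma \ref{lem:model}(a), the germ $g$ is given by a term. Let $t=(t_1,\ldots,t_r)$ list the germs of $y$ and of all its subterms, including the term itself. Let $K$ be the set of germs $h(c,t)$, where $h$ is definable in $\cR$ and $c$ is a finite tuple from $C$. This is the definable closure of $C$ and $t$ with respect to $\cR$. It is a field containing $g$, and Lemma \ref{lem:model}(b) applies to it.

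We check that $\partial K\subset K$. Given $h$, take a $C^1$ cell decomposition in $\cR$ adapted to $h$. The map $(c,t)$ sends some band of $\fp$ into a single cell. On that cell, $h$ agrees with a $C^1$ function $\tilde h$, definable in $\cR$, on an open neighbourhood of the cell \citep[][Ch.~7]{dries98}. Therefore
$$
\partial\{h(c,t)\}=\sum_i\frac{\partial\tilde h}{\partial t_i}(c,t)\,\partial t_i .
$$
This formula, together with $\partial y=1$ and the rules for differentiating $\exp$ and $\log$, gives $\partial t_i\in K$ by induction on the subterms. Applying it once more gives $\partial K\subset K$.

Suppose that $b_0,\ldots,b_r\in K$ are varying and $b_0^\dagger\succ b_1^\dagger\succ\cdots\succ b_r^\dagger$. By Lemma \ref{lem:model}(b) there is $a=c^{-1}\prod_i|b_i|^{\lambda_i}\asymp1$, with $c\in C$ and the $\lambda_i$ not all zero. If $j$ is the first index with $\lambda_j\neq0$, then
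$$
\partial a\asymp a^\dagger=\sum_i\lambda_ib_i^\dagger\asymp b_j^\dagger,
$$
which contradicts \eqref{eq:mvt}. Hence the germs $b^\dagger$, for varying $b\in K$, fall into at most $r$ classes under $\asymp$.

\emph{Step 5: asymptotic integration.} If $g$ is not varying, then $g\sim c\in C$, and $H=cy$ satisfies \eqref{eq:goal}. Otherwise, by Step 4, there is a varying $\ell\in K$ such that $\ell^\dagger\preceq b^\dagger$ for every varying $b\in K$. Put $b=g/\ell^\dagger\in K$. If $b$ is not varying, then $b\sim c\in C$, and $H=c\log|\ell|$ satisfies \eqref{eq:goal}. If $b$ is varying, then $a=\ell^\dagger/b^\dagger\preceq1$. For $H=ab$ we get
$$
\partial H=ab\,b^\dagger+b\,\partial a=g\left(1+\frac{\partial a}{\ell^\dagger}\right)\sim g
$$
by \eqref{eq:mvt}. So \eqref{eq:goal} holds in every case, and the proof is complete. \qed

\subsection{Proof of Corollary \ref{cor:germ}}

Let $G_\varepsilon$ be given by Theorem \ref{theo:int}. The sets where $I=0$ and $I=\infty$ coincide with those for $G_1$, so they are tame. Unless one of the first two alternatives holds, $I$ is thus ultimately positive and finite. The ratio $G_\varepsilon/G_1$ is then tame and stays in a compact subset of $(0,\infty)$, so it converges. Hence $\limsup I/G_1\leq e^{2\varepsilon}\liminf I/G_1$ for every $\varepsilon>0$. It follows that $I/G_1$ converges to a positive finite constant. \qed

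\subsection{Proof of Theorem \ref{theo:main}}

Each of (c) and (d) implies (b), with the same $\gamma$, by the results recalled above. It is also classical that (b) implies (a): under (b) there is no atom at $x^*$, and $\Fb$ is a regularly varying function of $\tau$ with negative index, or a rapidly varying one \citep[][Ch.~1]{resnick07}. We prove that (a) implies (c) and (d).

Up to a null set, $\Real^d$ is a finite disjoint union of open cells on which $\varphi$ is $C^1$ and each partial derivative $\partial_j\varphi$ has constant sign. On a cell where they all vanish, $\varphi$ is constant, and the cell contributes at most an atom to $F$. Consider a cell $B$ on which $\partial_j\varphi\neq0$, and let $z_{-j}$ denote the coordinates other than $z_j$. The map $z\mapsto(\varphi(z),z_{-j})$ is a local diffeomorphism on $B$. Its fibres are discrete and tame, hence finite and of bounded cardinality. By a change of variables, $B$ contributes to $F$ the density
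$$
x\mapsto\int_{\Real^{d-1}}\ \sum_{z_j:\ z\in B,\ \varphi(z)=x}\frac{p(z)}{|\partial_j\varphi(z)|}\diff z_{-j},
$$
and the integrand is tame. Thus $F$ consists of finitely many atoms and of a density $f$ which is the integral of a non-negative tame function. The survival function $\Fb(x)=\int p(z)\mathbf{1}\{\varphi(z)>x\}\diff z$ is also such an integral.

Assume (a). Then there is no atom at $x^*$, so $F$ is absolutely continuous on $(t_0,\infty)$ for some $t_0<x^*$. Neither $f$ nor $\Fb$ can be ultimately zero or ultimately infinite as $x\uparrow x^*$. By Corollary \ref{cor:germ}, both are equivalent to positive tame functions. Hence
$$
s(x)\sim s_0(x),\qquad x\uparrow x^*,
$$
for a positive tame function $s_0$. This function is ultimately $C^1$, and $s_0'$ has a limit $\gamma\in[-\infty,\infty]$. Moreover, $\Fb(x)=\Fb(t)\exp\{-\int_t^x\diff u/s(u)\}$ for $t<x$ near $x^*$, and the integral diverges at $x^*$.

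If $\gamma\in(0,\infty]$, then $s_0$ ultimately increases. The divergence of the integral forces $x^*=\infty$, and then $s(x)/x\to\gamma$. If $\gamma\in[-\infty,0)$, the positivity of $s_0$ forces $x^*<\infty$. The divergence of the integral gives $s_0(x^*-)=0$, and then $s(x)/(x^*-x)\to-\gamma$. If $|\gamma|=\infty$, these relations show that $\Fb$ is a slowly varying function of $\tau$, which contradicts (a). So $\gamma$ is finite, and we have obtained \eqref{eq:vm} when $\gamma\neq0$. Finally, Lemma \ref{lem:kl} applies with $\delta\to0$ as $t\uparrow x^*$. It gives \eqref{eq:vm} when $\gamma=0$, and (d) for every $\gamma$. \qed

\subsection{Proof of Corollary \ref{cor:multi}}

By Corollary \ref{cor:germ} there are tame functions $S_j$ with $S_j\sim\Fb_j$ at the end-point of $X_j$. We may take $S_j$ to be within a factor two of $\Fb_j$ on a left neighbourhood of the end-point, and equal to one to the left of that neighbourhood. Define $\tilde J_\cup$ and $\tilde J_\cap$ with $S_j$ in place of $\Fb_j$. For fixed $x$ and $\varepsilon>0$, and for all small $t$, both pairs of functions satisfy
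\begin{equation}\label{eq:sandwich}
\tilde J(e^{-\varepsilon}tx)\leq J(tx)\leq\tilde J(e^{\varepsilon}tx).
\end{equation}
Corollary \ref{cor:germ} applies to $t\mapsto\tilde J(tx)$.

(a) The limit $L(x)$ of $\tilde J_\cup(tx)/t$ thus exists in $[0,\infty]$, and it is homogeneous of degree one. It is finite by \eqref{eq:sandwich} and the bound $J_\cup(tx)\leq t\sum_jx_j$. Letting $\varepsilon\downarrow0$ in \eqref{eq:sandwich} gives $J_\cup(tx)/t\to L(x)$. The existence of this limit, together with the marginal conditions given by Theorem \ref{theo:main}, is the multivariate domain of attraction condition \citep[][Ch.~6]{dehaan06}.

(b) We have $\tilde J_\cap(t,\ldots,t)\sim J_0(t)$ for a positive tame function $J_0$, and $tJ_0'(t)/J_0(t)$ has a limit $\kappa$ as $t\downarrow0$. Since $J_0$ is bounded above, and bounded below by a power of $t$, we get $0\leq\kappa<\infty$. So $J_0$ is regularly varying with index $\kappa$. The ratio $\tilde J_\cap(tx)/J_0(t)$ has a limit, which lies between $(\min_jx_j)^\kappa$ and $(\max_jx_j)^\kappa$ and is homogeneous of degree $\kappa$. By \eqref{eq:sandwich}, $J_\cap(tx)/J_0(t)$ has the same limit. \qed

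\subsection{Proof of Theorem \ref{theo:rate}}

Almost surely $\tau(X)=\tilde\varphi(Z)$ for a subanalytic function $\tilde\varphi$, and $\tau(X)$ is unbounded above. For $u>1$ and $r\in\Real$ let
$$
D(u,r)=\{z\in D:\tilde\varphi(z)>u,\ q(z)<r\},
$$
and let $a(u)$ be the infimum of the $r$ for which $D(u,r)$ has non-empty interior. A subanalytic set is null exactly when its interior is empty. Hence $a$ is finite, and it is non-negative and subanalytic. For $w>0$ set
$$
W(u,w)=\int_{D(u,a(u)+w)}c(z)\diff z .
$$
Then $0<W(u,w)\leq e^{a(u)+w}$, and $W$ is power-constructible by Lemma \ref{lem:prep}(a). Writing $e^{-q}=\int_q^\infty e^{-r}\diff r$ and using Tonelli's theorem, we get
$$
\Prob\{\tau(X)>u\}=e^{-a(u)}G(u),\qquad G(u)=\int_0^\infty e^{-w}W(u,w)\diff w .
$$
By Lemma \ref{lem:laplace}, $G\in\cE$. Since $W$ is non-decreasing in $w$, we have $G(u)\geq e^{-1}W(u,1)$. The right-hand side is positive and power-constructible, so $G$ is not flat. Thus
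$$
G(u)=u^{-\lambda}R(\log u)\{1+O(u^{-\delta})\}
$$
for some $\lambda\in\Real$, $\delta>0$ and a non-zero polynomial $R$, of degree $m$ say. Below, $\delta$ denotes a positive constant that may decrease from line to line.

By Lemma \ref{lem:ring}, the hazard rate $\eta=a'-G'/G$ of $\tau(X)$ belongs to $\cE$. It is non-negative and not integrable at infinity, so it is not flat and is ultimately positive. This proves the assertion on the smoothness of $F$. The function $M(u)=1/\{u\eta(u)\}$ also belongs to $\cE$. With $u=\tau(x)$, we have $s(x)=uM(u)$ if $x^*=\infty$ and $s(x)=M(u)/u$ otherwise. Therefore
\begin{equation}\label{eq:sprime}
s'(x)=\pm M(u)+uM'(u).
\end{equation}
In particular, $s'(x)$ minus any constant is an element of $\cE$. It is either flat or equivalent to $b'u^{-\mu}(\log u)^j$ with $b'\neq0$. Recall that $A(v)=s'(x)-\gamma$ for $v=1/\Fb(x)$.

Suppose first that $a$ is bounded. Then $a$ converges and $a'=O(u^{-1-\delta})$, so $\Fb(x)\sim Cu^{-\lambda}(\log u)^m$. As $\Fb\to0$ and $m\geq0$, we have $\lambda>0$. Moreover,
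$$
1/M(u)=\lambda-(R'/R)(\log u)+O(u^{-\delta}).
$$
If $m=0$, then \eqref{eq:sprime} gives $s'(x)=\pm1/\lambda+O(u^{-\delta})$. Since $u\sim(Cv)^{1/\lambda}$, we are in case (i), with $\rho=-\mu/\lambda<0$ unless $s'-\gamma$ is flat. If $m\geq1$, then
$$
M(u)=\frac1\lambda+\frac{m}{\lambda^2\log u}+O\bigl((\log u)^{-2}\bigr),\qquad uM'(u)=O\bigl((\log u)^{-2}\bigr).
$$
Since $\log v\sim\lambda\log u$, formula \eqref{eq:sprime} gives case (ii).

Suppose now that $a$ is unbounded. Then $a(u)=Cu^{\kappa}\{1+O(u^{-\delta})\}$ with $C>0$ and a rational $\kappa>0$. Also $\log G=O(\log u)$ and $G'/G=O(1/u)$. Hence $\log v\sim Cu^\kappa$ and $M(u)=(C\kappa)^{-1}u^{-\kappa}\{1+O(u^{-\delta})\}$. By \eqref{eq:sprime} and Lemma \ref{lem:ring},
$$
s'(x)=\frac{\pm1/\kappa-1}{Cu^{\kappa}}+O(u^{-\kappa-\delta}).
$$
So $\gamma=0$. If the numerator is non-zero, we are in case (iii). Otherwise $x^*=\infty$, $\kappa=1$ and $s'(x)=O(u^{-1-\delta})$, and we are in case (iv).

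In all four cases $\tau(X)$ satisfies the moment condition, so Theorem \ref{theo:main} applies. Its index is the limit $\gamma$ of $s'$, by Lemma \ref{lem:kl} with $s_0=s$. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Outside the flat cases, Theorem \ref{theo:rate} shows that $A$ is equivalent to a non-vanishing function that is ultimately monotone, tends to zero and is regularly varying in absolute value. So Condition \ref{cond:SO} holds, and $\sup_{v'\geq v}|A(v')|=O(|A(v)|)$. All the stated bounds, including those for the flat cases, follow from Lemma \ref{lem:kl} with $s_0=s$ and $\delta=\sup_{v'\geq v}|A(v')|$. \qed

\begin{thebibliography}{99}

\bibitem[Asmussen and Rojas-Nandayapa(2008)]{asmussen08}
Asmussen, S. and L. Rojas-Nandayapa (2008). Asymptotics of sums of lognormal random variables with Gaussian copula. \emph{Statistics \& Probability Letters} 78, 2709--2714.

\bibitem[Balkema and de Haan(1974)]{balkema74}
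Balkema, A. A. and L. de Haan (1974). Residual life time at great age. \emph{The Annals of Probability} 2, 792--804.

\bibitem[Bobbia and Stoev(2026)]{bobbia26}
Bobbia, B. and S. Stoev (2026). On the optimal prediction of extreme events. arXiv:2606.26270.

\bibitem[Cluckers et~al.(2024)]{ccrs24}
Cluckers, R., G. Comte, J.-P. Rolin, and T. Servi (2024). Mellin transforms of power-constructible functions. \emph{Advances in Mathematics} 459.

\bibitem[Cluckers and Miller(2011)]{cm11}
Cluckers, R. and D. J. Miller (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Mathematical Journal} 156, 311--348.

\bibitem[Comte et~al.(2000)]{clr00}
Comte, G., J.-M. Lion, and J.-P. Rolin (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois Journal of Mathematics} 44, 884--888.

\bibitem[de Haan and Ferreira(2006)]{dehaan06}
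de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Dombry et~al.(2023)]{dombry23}
Dombry, C., S. A. Padoan, and S. Rizzelli (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.

\bibitem[Hashorva et~al.(2015)]{hashorva15}
Hashorva, E., D. Korshunov, and V. I. Piterbarg (2015). Asymptotic expansion of Gaussian chaos via probabilistic approach. \emph{Extremes} 18, 315--347.

\bibitem[Kaiser and Ruppert(2017)]{kr17}
Kaiser, T. and J. Ruppert (2017). Asymptotics of parameterized exponential integrals given by Brownian motion on globally subanalytic sets. Preprint.

\bibitem[Karpinski and Macintyre(1997)]{km97}
Karpinski, M. and A. Macintyre (1997). Approximating the volume of general Pfaffian bodies. In \emph{Structures in Logic and Computer Science}, Lecture Notes in Computer Science 1261, 162--173. Springer.

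\bibitem[Ledford and Tawn(1997)]{ledford97}
Ledford, A. W. and J. A. Tawn (1997). Modelling dependence within joint tail regions. \emph{Journal of the Royal Statistical Society, Series B} 59, 475--499.

\bibitem[Lion and Rolin(1997)]{lr97}
Lion, J.-M. and J.-P. Rolin (1997). Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Annales de l'Institut Fourier} 47, 859--884.

\bibitem[Padoan and Rizzelli(2023)]{padoan23}
Padoan, S. A. and S. Rizzelli (2023). Strong convergence of peaks over a threshold. arXiv:2301.02171.

\bibitem[Pickands(1975)]{pickands75}
Pickands III, J. (1975). Statistical inference using extreme order statistics. \emph{The Annals of Statistics} 3, 119--131.

\bibitem[Raoult and Worms(2003)]{raoult03}
Raoult, J.-P. and R. Worms (2003). Rate of convergence for the generalized Pareto approximation of the excesses. \emph{Advances in Applied Probability} 35, 1007--1027.

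\bibitem[Resnick(2007)]{resnick07}
Resnick, S. I. (2007). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.

\bibitem[Rosenlicht(1983)]{rosenlicht83}
Rosenlicht, M. (1983). The rank of a Hardy field. \emph{Transactions of the American Mathematical Society} 280, 659--671.

\bibitem[van den Dries(1997)]{dries97}
van den Dries, L. (1997). $T$-convexity and tame extensions II. \emph{The Journal of Symbolic Logic} 62, 14--34.

\bibitem[van den Dries(1998)]{dries98}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[van den Dries et~al.(1994)]{dmm94}
van den Dries, L., A. Macintyre, and D. Marker (1994). The elementary theory of restricted analytic fields with exponentiation. \emph{Annals of Mathematics} 140, 183--205.

\bibitem[van den Dries et~al.(1997)]{dmm97}
van den Dries, L., A. Macintyre, and D. Marker (1997). Logarithmic-exponential power series. \emph{Journal of the London Mathematical Society} 56, 417--434.

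\bibitem[van den Dries and Speissegger(2000)]{ds00}
van den Dries, L. and P. Speissegger (2000). The field of reals with multisummable series and the exponential function. \emph{Proceedings of the London Mathematical Society} 81, 513--565.

\bibitem[Watanabe(2009)]{watanabe09}
Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

\end{thebibliography}

\end{document}
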